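# Limits of Convex Formulations for Learning from Positive and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The double hinge loss makes classification from positive and unlabeled data (PU classification) convex, with error of order $n^{-1/2}$ on data separable with a margin. Non-convex minimization attains nearly $n^{-1}$. We determine how much of this gap another convex formulation can close. We allow any adaptive sequence of convex empirical risk minimizations with $m$ parameters in total. The marginal distribution is known, and the class prior is $1/2$. Guarantees must hold for every solver with relative tolerance $\delta$, where $\delta\le n^{-4}$ and $\log(1/\delta)=n^{o(1)}$. For margins $\gamma=n^{-o(1)}$ with $\gamma\log n\to0$, in dimension $\lfloor\gamma^{-2}\rfloor$, the best worst-case error with $m=n^\mu$ parameters ($\mu>0$) is
$$n^{-\max\{1/2,\ \min\{\mu,1\}\}+o(1)}.$$
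Thus the exponent of the double hinge loss cannot be improved with $\sqrt n$ parameters, and the non-convex rate requires nearly $n$. The matching construction for $\mu>1/2$ is not computationally efficient.

## 1. Introduction

In PU classification, a learner receives $n$ samples of the positive class together with unlabeled data. Two unbiased approaches are standard:

- The *ramp loss* can be used to separate the positive from the unlabeled samples (du Plessis et al., 2014). The optimization is non-convex.
- A loss with $\ell(z)-\ell(-z)=-z$, such as the *double hinge loss*, gives a convex problem (du Plessis et al., 2015; see also Natarajan et al., 2013).

Du Plessis et al. (2015) proved convergence at the rate $n^{-1/2}$ for the second approach. In their experiments it was about as accurate as the first. On separable data, however, non-convex PU methods attain nearly $n^{-1}$ (Liu et al., 2002). The minimax lower bounds for this case (Coudray et al., 2023; Mansouri & Ben-David, 2025) therefore leave room for a much better convex method.

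There is a natural place to look for one. Du Plessis et al. (2015) showed that, in their formulation, a convex loss on the positive samples must be linear. The sampling noise of a linear loss persists even at a perfect classifier. One could try to remove it by giving up unbiasedness, adding features, or solving several convex problems in succession.

We show that none of these changes improves the exponent until the total number of parameters exceeds $\sqrt n$, and we find the best exponent beyond that point. The result concerns slowly vanishing margins and methods that tolerate a very small optimization error. The tolerance requirement cannot be dropped. The lower bound uses no complexity assumption, and it permits losses that are hard to compute. It also covers the convex-concave procedure (CCCP), which is the usual way to train with the ramp loss.

The main tool is a general property of convex empirical risk minimization. On a finite input space of polynomial size, the law of a suitably perturbed minimizer in $m$ dimensions is essentially a non-negative combination of events that can be checked in *one pass* with memory *nearly linear* in $m$.

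## 2. PU classification with a margin

This section fixes the statistical problem and recalls the two existing methods.

**Problem setting:** Let $0<\gamma\le1$ and $d=\lfloor\gamma^{-2}\rfloor$. Let $\mathcal D_\gamma$ be the set of distributions of $(X,Y)\in\mathbb R^d\times\{\pm1\}$ such that $\Pr(Y=1)=1/2$ and, for some unit vector $u$,
$$\|X\|\le1,\qquad Y\langle u,X\rangle\ge\gamma\qquad\text{almost surely}.$$
The learner receives $S=(x_1,\dots,x_n)$, drawn i.i.d. from the positive class $P_+$. It also knows the marginal distribution $p$ of $X$. It can therefore generate unlabeled data, so our lower bound holds for every unlabeled sample size. The error of a classifier is its misclassification probability. Logarithms are natural unless a base is shown.

**Existing methods:** The double hinge and ramp losses are
$$\ell_{\rm DH}(z)=\max\{-z,0,\tfrac{1-z}2\},\qquad \ell_{\rm R}(z)=\max\{0,\min\{1,\tfrac{1-z}2\}\}.$$
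The corresponding objectives are
$$-\frac1{2n}\sum_{i=1}^n\langle w,x_i\rangle+\mathbb E_p\,\ell_{\rm DH}(-\langle w,X\rangle),\tag{1}$$
$$\frac1n\sum_{i=1}^n\ell_{\rm R}(\langle w,x_i\rangle)+\mathbb E_p\,\ell_{\rm R}(-\langle w,X\rangle)-\frac12.\tag{2}$$
We minimize them over $\|w\|\le1/\gamma$ and classify by the sign of $\langle w,x\rangle$.

## 3. Convex PU procedures

We now define the methods under study and state the lower bound.

**Formulation:** A *convex problem of dimension $m$* consists of a non-empty compact convex set $W\subset\mathbb R^m$ and losses $f_i(w,x)\in[0,1]$ that are continuous and convex in $w\in W$. Its objective is
$$F_S(w)=\frac1n\sum_{i=1}^nf_i(w,x_i).$$
A *$\delta$-solution* is a point $w\in W$ with $F_S(w)\le\min_WF_S+\delta$. Other bounded losses are rescaled to $[0,1]$, so $\delta$ is a relative tolerance.

A *convex procedure with $m$ parameters* solves a sequence of such problems. Their dimensions are positive, are fixed in advance, and sum to at most $m$. Each problem may depend arbitrarily on $n,\gamma,\delta,p$, a random seed, and the earlier solutions. The final classifier is an arbitrary function of these quantities and all the solutions.

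The *risk* of the procedure is the expectation, over the sample and the seed, of the supremum of its error over all sequences of $\delta$-solutions. We write
$$\mathcal R(n,m,\gamma,\delta)=\inf_{\text{procedures}}\ \sup_{\mathcal D_\gamma}\ \text{risk}.$$

**Examples:** Regularizers and unlabeled terms can be absorbed into the $f_i$. Per-sample slack variables can be minimized out, so they do not count as parameters. With parameters restricted to compact sets, the definition covers:

- any pair of convex losses for positive and unlabeled data, biased or unbiased, with any convex regularizer and any $m$ features learned from unlabeled data;
- $T$ iterations of CCCP for (2), with $m=Td$;
- selection among such methods by validation, since a validation score is the solution of a one-dimensional least-squares problem.

**Theorem 1.** *For every $\kappa\in(0,1)$ there are $c_\kappa>0$ and $n_\kappa$ such that the following holds. If $n\ge n_\kappa$, $n^{-1/2}\le\gamma\le c_\kappa/\log n$, $m\ge1$ and $0<\delta\le1/3$, then*
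$$\mathcal R(n,m,\gamma,\delta)\ \ge\ \frac{n^{-\kappa}}{16}\,\min\left\{\frac1{\gamma\sqrt n},\ \ \frac1{m\log(1/\delta)}+\frac1{\gamma^2n}\right\}.$$

The solver used in the proof knows nothing about the target. It smooths the losses, adds a small random linear term, minimizes, and rounds.

## 4. Attainable rates

The next theorem shows how closely the lower bound can be approached. Parts (a) and (c) follow from standard arguments and are included for comparison. For bounds of these types, see Niu et al. (2016), Kou et al. (2027) and Liu et al. (2002).

**Theorem 2.** *There are absolute constants $C$ and $n_0$ such that, for $n\ge n_0$, $n^{-1/2}\le\gamma\le1$ and $\delta\le n^{-4}$, the following hold uniformly over $\mathcal D_\gamma$.*

*(a) The double hinge method (1), which has $d$ parameters, has risk at most $3/(\gamma\sqrt n)$.*

*(b) If $m\ge4d$, a single linear program with at most $m$ variables has risk at most $C(d^2/m+d/n)\log n$. Its classifier is linear, with weights given by $d$ of the variables.*

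*(c) A global minimizer of the ramp objective (2) has expected error at most $Cd\log n/n$.*

The feasible polytope in (b) has exponentially many vertices. Its purpose is to show that Theorem 1 is sharp within the model.

Under the assumptions of both theorems, the double hinge loss is optimal in both $n$ and $\gamma$, up to the factor $48n^\kappa$, whenever $d\le m\le\gamma\sqrt n/\log(1/\delta)$. Letting $\kappa$ tend to zero gives the exponent for every polynomial number of parameters.

**Corollary 3.** *Suppose that $\gamma=n^{-o(1)}$, $\gamma\log n\to0$, $\delta\le n^{-4}$ and $\log(1/\delta)=n^{o(1)}$. For every fixed $\mu>0$,*
$$\mathcal R(n,\lceil n^\mu\rceil,\gamma,\delta)=n^{-\max\{1/2,\ \min\{\mu,1\}\}+o(1)}.$$

*Table 1. The regimes of Corollary 3, up to factors $n^{o(1)}$.*

| Parameters | Best convex risk | Attained by |
|---|---|---|
| $d\le m\le\sqrt n$ | $n^{-1/2}$ | Double hinge loss |
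| $\sqrt n\le m\le n$ | $1/m$ | Theorem 2(b) |
| $m\ge n$ | $1/n$ | Theorem 2(b) |

One round attains each exponent, so adaptivity does not improve it. Under the same assumptions, CCCP for (2) has worst-case risk at least $n^{-1/2-o(1)}$ after $\sqrt n$ iterations, even when started from the double hinge solution. It needs at least $n^{1-o(1)}$ iterations to guarantee the rate of the global minimizer.

## 5. Discussion

Here we explain the tolerance requirement and compare Theorem 1 with other lower bounds.

**Role of the tolerance:** An exact real number can encode an entire discretized sample. With $\delta=0$, a linear program with only $d+2$ variables attains risk $O(d\log n/n)$; see Appendix A.6. Some precision assumption is therefore necessary. Theorem 1 depends on the tolerance only through $\log(1/\delta)$.

**Limits of convex losses:** Long & Servedio (2010) and Daniely et al. (2014) show that convex surrogates can have poor minimizers under label noise. Compton & Schramm (2026) prove a barrier for convex losses of the residual in planted linear regression. In our setting a consistent convex loss exists. The question is its best possible rate, over losses with arbitrary dependence on the input and the parameter.

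**Statistical queries:** The closest earlier result is that of Diakonikolas et al. (2023). For margin halfspaces with random classification noise, they prove statistical query and low-degree lower bounds that are quadratic in the inverse error. Our hard instance follows their idea of hiding a small-mass threshold function on the Boolean cube.

Statistical query bounds also constrain convex programs (Feldman et al., 2017), but for solvers whose expectations are corrupted at the scale of the sampling error. They do not bound the risk of minimizing the actual empirical objective to accuracy $n^{-4}$. Indeed, Theorem 2(b) shows that such minimization can beat $n^{-1/2}$ with fewer than $n$ variables.

**Memory-bounded learning:** Lemma 5 below adapts the truncation and high-moment potential method of Raz (2017) and Garg et al. (2018). Garg et al. (2021) obtained memory bounds proportional to the inverse signal strength. Pensia et al. (2027) use truncated likelihood ratios for testing. The version we need is a one-sided bound relative to the probability of a single, possibly exponentially rare, final state.

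One-pass bounds do not directly cover convex minimization, which revisits the sample. A cutting-plane simulation makes about $m$ passes and extracts $m$ numbers in each. Lemma 4 avoids this quadratic cost, and this is what determines the threshold $m=\sqrt n$. Its starting point is the density formula for objective perturbation (Chaudhuri et al., 2011). The resulting weighted family of events is analogous to the partition bound of Jain & Klauck (2010).

## 6. Theoretical Analysis

This section states the ingredients of Theorem 1. All proofs are in Appendix A. Throughout, $\mathcal X$ is a finite set and $n\ge6$.

**Representing a convex minimizer:** A *one-pass program* starts in a fixed state $v_0$ and computes $v_t$ as a function of $(t,v_{t-1},x_t)$. A set $E\subset\mathcal X^n$ is a *$b$-event* if it is the set of samples leading to one specified final state of a program with at most $e^b$ states at each time.

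Let $\mathcal A$ be a randomized map from $\mathcal X^n$ to a finite set. We call it *$(b,\zeta)$-representable* if there are weights $c(o,E)\ge0$, indexed by outputs and $b$-events, whose sum is at most $e^b$ and which satisfy, for every $S$ and $o$,
$$\sum_{E\ni S}c(o,E)\le\Pr(\mathcal A(S)=o),\qquad \sum_{o'}\sum_{E\ni S}c(o',E)\ge1-\zeta.\tag{3}$$

**Lemma 4.** *Let $0<\delta\le1/3$ and $b=Cm\log(mn|\mathcal X|/\delta)$, where $C$ is a suitable absolute constant. Every convex problem of dimension $m$ has a $(b,n^{-2})$-representable solver that always returns a $\delta$-solution. If a procedure with $m\le n$ parameters and a fixed seed uses these solvers, its sequence of solutions is $(b,1/n)$-representable.*

**Indistinguishability:** Let $P$ be a distribution on $\mathcal X$, and let $\theta,\theta'$ be independent and uniform on a finite set $\Theta$. Consider distributions $Q_\theta=(1+\phi_\theta)P$ such that, for some $\eta\ge1/n$ and all $x$,
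$$-1\le\phi_\theta(x)\le\eta,\qquad \mathbb E_\theta|\phi_\theta(x)|\le\eta,\qquad \mathbb E_{\theta,\theta'}\big|\mathbb E_P[\phi_\theta\phi_{\theta'}]\big|\le n^{-8}.\tag{4}$$

**Lemma 5.** *Assume (4) and $b\ge2\log n$. Every $b$-event $E$ with $P^n(E)\ge e^{-b}$ satisfies*
$$\mathbb E_\theta\left(1-\frac{Q_\theta^n(E)}{P^n(E)}\right)_+\le8\eta b.$$

**Lemma 6.** *Assume (4) and $b\ge\log n$. If $\mathcal A$ is $(b,1/n)$-representable, then its output laws satisfy*
$$\mathbb E_\theta\,{\rm TV}\big(\mathcal A(P^n),\mathcal A(Q^n_\theta)\big)\le18\eta b.$$

**Hard distributions:** Fix integers $k\ge4$, $R\ge2$ and $r\ge1$, and put $\varepsilon=2^{-k}$. Let $U$ be uniform on the cube $\{\pm1\}^{k\times R}$. Let $\Theta$ consist of the $k\times R$ matrices that have one entry $\pm1$ in each row and zeros elsewhere. The *hole*
$$H_\theta=\{z:\langle\theta,z\rangle=k\}$$
has $U$-measure $\varepsilon$. Every $z$ lies in an $\varepsilon$ fraction of the holes.

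Take $r$ copies of the cube, called blocks, so that $\mathcal X=[r]\times\{\pm1\}^{k\times R}$. A target is a tuple $(\theta_1,\dots,\theta_r)$, and it labels $(a,z)$ negative exactly when $z\in H_{\theta_a}$. The marginal $p$ spreads mass $1/(2(1-\varepsilon))$ uniformly over $\mathcal X$ and puts the rest on one extra negative point. The class prior is then $1/2$, and $p$ does not depend on the target.

Embed $(a,z)$ as the unit vector $2^{-1/2}(e_a\otimes z/\sqrt{kR},\,1)$, and the extra point as $(0,-1)$. The vector
$$\sqrt2\,\Big(-\sqrt{kR}\sum_ae_a\otimes\theta_a,\ k-1\Big)$$
assigns the score $k-1-\langle\theta_a,z\rangle$ to $(a,z)$. All positive points have score at least $1$, and all negative points have score at most $-1$. The squared norm of this vector and the dimension $rkR+1$ are both at most $4rk^2R$. After padding with zeros, these problems belong to $\mathcal D_\gamma$ provided that
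$$4rk^2R\le\gamma^{-2}.\tag{5}$$

Fix a block $a$ and the holes of all other blocks. Let $P_\theta$ be the positive distribution when $\theta_a=\theta$. Let $P$ agree with it outside block $a$ and spread mass $1/r$ uniformly over block $a$.

**Lemma 7.** *We have ${\rm TV}(P^n,P_\theta^n)\le n\varepsilon/r$. Moreover, let $j\ge2$ satisfy $R^j\ge n^8$, put $K=\sum_{i<j}\binom ki$, and suppose that $K\varepsilon\le1/3$. Then there are distributions $Q_\theta$ that satisfy (4) with $\eta=\max\{3K\varepsilon,1/n\}$, and*
$${\rm TV}(P^n_\theta,Q^n_\theta)\le\sqrt{2nK\varepsilon^2/r}.$$

The two obstacles in Theorem 1 arise separately. Up to lower-order factors, no method distinguishes $P_\theta$ from $Q_\theta$ when $n\varepsilon^2\ll r$. No convex procedure distinguishes $Q_\theta$ from $P$ when $m\varepsilon\ll1$.

## 7. Conclusion

For separable PU classification with slowly vanishing margins and a small positive solver tolerance, we found the best error exponent of convex procedures as a function of their number of parameters. The double hinge loss attains it up to $\sqrt n$ parameters, and nearly $n$ parameters are necessary to match the ramp loss. The lower bound does not cover constant margins. The dependence of the $1/m$ term on $\gamma$ also remains open, since our bounds differ there by a factor $\gamma^{-4}$.

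## A. Proofs

### A.1. Proof of Lemma 4

**Smoothing:** The claim is trivial if $W$ is a point. Otherwise pass to the affine hull of $W$, which can only decrease $m$. By John's theorem, an affine change of coordinates gives $B\subset W\subset mB$, where $B$ is the Euclidean unit ball.

Put $\rho=\delta/5$, $G=1/\rho$ and $V=(1-\rho)W$. Since $V+\rho B\subset W$ and the losses lie in $[0,1]$, they are $G$-Lipschitz on $V$. Convexity gives $\min_VF_S\le\min_WF_S+\rho$. For $w\in\mathbb R^m$, define
$$\tilde f_i(w,x)=\min_{v\in V}\{f_i(v,x)+2G\|w-v\|\}.$$
This function is convex and $2G$-Lipschitz, and it equals $f_i$ on $V$. Let $\Pi$ be the projection onto $V$. Since $\|\Pi w-v\|\le\|w-v\|$ for $v\in V$,
$$\tilde f_i(w,x)\ge f_i(\Pi w,x)+G\,{\rm dist}(w,V).\tag{6}$$

Let $h_i$ be the convolution of $\tilde f_i$ with a Gaussian narrow enough that $|h_i-\tilde f_i|\le\rho$. It is smooth, convex and $2G$-Lipschitz. Its Hessian is positive definite everywhere. Indeed, each second directional derivative of $\tilde f_i$ is a non-negative measure. This measure is non-zero, because (6) prevents $\tilde f_i$ from being affine on a line. Its Gaussian convolution is therefore strictly positive. Put $\Phi_S=\frac1n\sum_ih_i(\cdot,x_i)$.

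**The solver:** Draw $\xi$ uniformly from $\sigma B$, where $\sigma=\rho/(2m)<G$. By (6) and strict convexity, $\Phi_S-\langle\xi,\cdot\rangle$ has a unique minimizer $\hat w$. With $D={\rm dist}(\hat w,V)$, every $v\in V$ satisfies
$$F_S(\Pi\hat w)+GD-\rho\le\Phi_S(\hat w)\le F_S(v)+\rho+\sigma(D+2m).$$
Hence $F_S(\Pi\hat w)\le\min_WF_S+4\rho$. Return the point nearest to $\Pi\hat w$ in a fixed finite $\rho^2$-net of $V$, breaking ties in a fixed order. This adds at most $\rho$, so the output is a $\delta$-solution.

The map $\nabla\Phi_S$ is a diffeomorphism onto an open set that contains $\sigma B$ and lies in $2GB$. Since $\nabla\Phi_S(\hat w)=\xi$, the density of $\hat w$ is
$$\frac{\mathbf 1\{\|\nabla\Phi_S(w)\|\le\sigma\}\ \det\nabla^2\Phi_S(w)}{{\rm vol}(\sigma B)}.\tag{7}$$
The same change of variables gives
$$\int\det\nabla^2\Phi_S(w)\,dw\le{\rm vol}(2GB).\tag{8}$$

**The indicator:** Put $\tau=\sigma/(2mn^2)$. Round each $\nabla h_i(w,x_i)$ coordinatewise toward zero to the lattice $(\tau/\sqrt m)\mathbb Z^m$, and let $Z_S(w)$ be the sum of the rounded vectors. Then $\|Z_S(w)/n-\nabla\Phi_S(w)\|\le\tau$. All partial sums lie in a fixed set of at most $N=(1+4nG\sqrt m/\tau)^m$ points.

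Replace the indicator in (7) by $\mathbf 1\{\|Z_S(w)\|\le n(\sigma-\tau)\}$. This can only decrease (7), and it leaves (7) unchanged where $\|\nabla\Phi_S\|\le\sigma-2\tau$. The remaining mass is at least $(1-2\tau/\sigma)^m\ge1-n^{-2}$.

**The determinant:** Let $M_i$ be the positive definite square root of $\nabla^2h_i(w,x_i)/n$, and let $M=[M_1\cdots M_n]$. Then $\nabla^2\Phi_S=MM^\top$. By the Cauchy–Binet formula, its determinant is the sum of the squared $m\times m$ minors of $M$. Each minor uses columns from at most $m$ of the $M_i$. Grouping the minors by the set $I$ of indices used gives
$$\det\nabla^2\Phi_S(w)=\sum_{I\subset[n],\,|I|\le m}D_I(w,S_I),\qquad D_I\ge0,$$
where $S_I=(x_i)_{i\in I}$.

The modified density therefore equals
$$\sum_{I}\ \sum_{s\in\mathcal X^I}\ \sum_{\|z\|\le n(\sigma-\tau)}\frac{D_I(w,s)}{{\rm vol}(\sigma B)}\ \mathbf 1\{S_I=s,\ Z_S(w)=z\},$$
where $z$ ranges over lattice points. For fixed $(w,I,s,z)$, a one-pass program with at most $N+1$ states checks the event in this sum. It stores the partial sum and enters a rejecting state if a sample disagrees with $s$.

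Integrate over the $w$ that produce a given output, and collect the coefficients of identical subsets of $\mathcal X^n$. This yields weights satisfying (3). There are at most $(1+n|\mathcal X|)^m$ pairs $(I,s)$. Also $D_I(w,s)\le\det\nabla^2\Phi_S(w)$ for any $S$ extending $s$. By (8), the total weight is at most
$$(1+n|\mathcal X|)^m\,N\,(2G/\sigma)^m.$$
The logarithms of this number and of $N+1$ are $O(m\log(mn|\mathcal X|/\delta))$.

**Several rounds:** Suppose that a $(b_1,\zeta_1)$-representable map is followed by a $(b_2,\zeta_2)$-representable map, chosen according to the first output and using fresh randomness. Intersect the events and multiply their weights. Running two programs in parallel shows that the intersections are $(b_1+b_2)$-events. The total weight is at most $e^{b_1+b_2}$, and the mass in (3) is at least $(1-\zeta_1)(1-\zeta_2)$. The pair of outputs is thus $(b_1+b_2,\zeta_1+\zeta_2)$-representable. Induction over at most $m\le n$ rounds completes the proof. □

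### A.2. Proof of Lemma 5

We may assume $\eta b\le1/8$. Note that $b\ge3$. Run the program on $S\sim P^n$, and write $\mathbb E$ for expectation over $S$. Define functions of $\theta$ and the current state by
$$L_0=1,\qquad L'_t=\mathbb E\big[L_{t-1}(1+\phi_\theta(x_t))\mid v_t\big],\qquad L_t=\min\{2,L_t'\}.$$
By induction, $L_t$ is non-negative and at most the ratio of the probabilities of the state $v_t$ under $Q_\theta^n$ and $P^n$. Also $0\le L_t'-L_t\le2\eta\le1$. Expanding the square and using (4), every function $g:\Theta\to[0,2]$ satisfies
$$\mathbb E_{x\sim P}\big(\mathbb E_\theta[g(\theta)\phi_\theta(x)]\big)^2\le4n^{-8}.\tag{9}$$

**Upper tail:** Fix $A\subset\Theta$ of probability at least $n^{-2}$. Put
$$a_t=\mathbb E_\theta[L_t\mid A],\qquad Y=\mathbb E_\theta[L_{t-1}\phi_\theta(x_t)\mid A].$$
Given the past, $Y$ has mean zero and, by (9), second moment at most $4n^{-4}$. Moreover, $-a_{t-1}\le Y\le\eta a_{t-1}$ and $a_t\le\mathbb E[a_{t-1}+Y\mid v_t]$.

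Let $q=1/\eta\in[2,n]$. Jensen's inequality, Taylor's theorem and $(1+\eta)^q\le e$ give
$$\mathbb Ea_t^q\le\mathbb E(a_{t-1}+Y)^q\le\mathbb Ea_{t-1}^q+\frac{2eq^2}{n^4}\,\mathbb Ea_{t-1}^{q-2}\le\mathbb Ea_{t-1}^q+\frac{1+\mathbb Ea_{t-1}^q}n.$$
Hence $1+\mathbb Ea_t^q\le2e<e^2$ for all $t\le n$. At a state of probability at least $e^{-\beta}$, it follows that $a_t\le e^{\eta(\beta+2)}$. This holds for every admissible $A$. Consequently, at such a state,
$$\Pr_\theta\big(L_t>e^{\eta(\beta+2)}\big)<n^{-2},\tag{10}$$
since otherwise the set in (10) could be taken as $A$.

**Mean at the final state:** Write $\tilde{\mathbb E}$ for expectation conditional on $E$. Given $E$, the chance that $v_t$ is a state of unconditional probability below $e^{-3b}$ is at most $e^be^{-3b}/P^n(E)\le n^{-2}$. At all other states, (10) applies with $\beta=3b$, and $e^{\eta(3b+2)}\le e^{1/2}<2$. Therefore
$$\tilde{\mathbb E}\,\mathbb E_\theta(L_t'-L_t)\le2n^{-2}.$$
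Put $Y_t=\mathbb E_\theta[L_{t-1}\phi_\theta(x_t)]$. Given $v_t$, the event $E$ is independent of $(v_{t-1},x_t)$. It follows that
$$\tilde{\mathbb E}\,\mathbb E_\theta L_t\ge\tilde{\mathbb E}\,\mathbb E_\theta L_{t-1}+\tilde{\mathbb E}Y_t-2n^{-2}.\tag{11}$$

By (4), $Y_t\ge-2\eta$. Let $N$ count the times at which $Y_t<-n^{-2}$. Under $P^n$, (9) shows that each time is counted with probability at most $4n^{-4}\le1/n$, conditionally on the past. Thus $\mathbb Ee^N\le e^2$, and
$$\tilde{\mathbb E}N\le\log\tilde{\mathbb E}e^N\le b+2.$$
Summing (11) shows that, at the final state defining $E$,
$$\mathbb E_\theta L_n\ge1-3/n-2\eta(b+2).$$

At this state, (10) with $\beta=b$ and the bound $L_n\le2$ give $\mathbb E_\theta(L_n-1)_+\le2\eta(b+2)+1/n$. Hence
$$\mathbb E_\theta(1-L_n)_+=1-\mathbb E_\theta L_n+\mathbb E_\theta(L_n-1)_+\le4\eta(b+2)+4/n\le8\eta b.$$
The lemma follows because $L_n\le Q_\theta^n(E)/P^n(E)$. □

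### A.3. Proof of Lemma 6

By (3), the total variation distance is at most
$$\frac1n+\sum_{o,E}c(o,E)\big(P^n(E)-Q_\theta^n(E)\big)_+.$$
Events with $P^n(E)<e^{-2b}$ contribute at most $e^{-b}\le1/n$. Apply Lemma 5, with $2b$ in place of $b$, to the others. Their contribution, averaged over $\theta$, is at most $16\eta b\sum c(o,E)P^n(E)\le16\eta b$. Finally, $2/n\le2\eta b$. □

### A.4. Proof of Lemma 7

The first claim follows from ${\rm TV}(P,P_\theta)=\varepsilon/r$.

For $I\subset[k]$, let $\chi_{\theta,I}(z)$ be the product, over $l\in I$, of the inner products of row $l$ of $\theta$ with row $l$ of $z$. For fixed $\theta$, these functions are orthonormal under $U$, and $\mathbf 1_{H_\theta}=\varepsilon\sum_I\chi_{\theta,I}$. Put $\varepsilon'=\varepsilon/(1-\varepsilon)\le16\varepsilon/15$. On block $a$,
$$\psi_\theta:=\frac{dP_\theta}{dP}-1=\frac{\varepsilon-\mathbf 1_{H_\theta}}{1-\varepsilon}=-\varepsilon'\sum_{I\ne\emptyset}\chi_{\theta,I}.$$
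Define $\phi_\theta=-\varepsilon'\sum_{|I|\ge j}\chi_{\theta,I}$ on block $a$, and $\phi_\theta=0$ elsewhere. It has mean zero under $P$.

On the hole, all $\chi_{\theta,I}$ equal one, so $\phi_\theta=-1+(K-1)\varepsilon'\in(-1,0]$. Off the hole, $|\phi_\theta|\le K\varepsilon'\le1/2$. Thus $Q_\theta=(1+\phi_\theta)P$ is a distribution, $\phi_\theta\le\eta$, and
$$\mathbb E_\theta|\phi_\theta(x)|\le\varepsilon+K\varepsilon'\le3K\varepsilon.$$

The correlation $\mathbb E_U[\chi_{\theta,I}\chi_{\theta',I'}]$ vanishes unless $I=I'$ and $\theta,\theta'$ use the same column in every row of $I$. The latter event has probability $R^{-|I|}$. Hence
$$\mathbb E_{\theta,\theta'}\big|\mathbb E_P[\phi_\theta\phi_{\theta'}]\big|\le\varepsilon'^2\,2^kR^{-j}\le n^{-8},$$
which completes (4).

Treating the hole and its complement separately, and using orthonormality for the second term, we obtain
$$\chi^2(P_\theta\|Q_\theta)=\frac1r\,\mathbb E_U\frac{(\psi_\theta-\phi_\theta)^2}{1+\phi_\theta}\le\frac{K\varepsilon\varepsilon'+2K\varepsilon'^2}r\le\frac{4K\varepsilon^2}r.$$
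The Kullback–Leibler divergence is at most $\chi^2$ and is additive over samples. Pinsker's inequality gives the last claim. □

### A.5. Proof of Theorem 1

All asymptotic statements below are for fixed $\kappa$ and are uniform in $m,\gamma,\delta$.

**Parameters:** Let $\Lambda\in[1/n,1]$ be the minimum in the theorem. Put
$$t=\frac\kappa{24},\qquad R=\lceil t^{-64/\kappa}\rceil,\qquad c_\kappa=\frac1{6\sqrt R},$$
$$k=\Big\lceil\log_2\frac{n^\kappa}\Lambda\Big\rceil,\qquad j=\Big\lceil\frac{8\log n}{\log R}\Big\rceil,\qquad r=\Big\lfloor\frac1{4k^2R\gamma^2}\Big\rfloor.$$
Then $n^{-\kappa}\Lambda/2\le\varepsilon\le n^{-\kappa}\Lambda$. For large $n$, we have $4\le k\le3\log n$ and $j\ge2$. The assumption on $\gamma$ gives $r\ge1$, and so $r\ge1/(8k^2R\gamma^2)$. Condition (5) holds. For large $n$, we also have
$$K\le t^{-j}(1+t)^k\le t^{-1}n^{\kappa/8}n^{\kappa/8}\le n^{\kappa/2}.$$
Thus $K\varepsilon\le1/3$, and Lemma 7 applies.

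**The output is nearly independent of each hole:** Fix a procedure and its seed. Use the solvers of Lemma 4, and let $\mathcal A(S)$ be the sequence of solutions. The map $\mathcal A$ does not depend on the target, because $p$ does not. Fix a block $a$ and the other holes. We claim that, for large $n$,
$$\mathbb E_\theta\,{\rm TV}\big(\mathcal A(P^n),\mathcal A(P^n_\theta)\big)\le1/4.\tag{12}$$

Suppose first that $m\log(1/\delta)\ge\gamma^2n$. Then $\Lambda\le2/(\gamma^2n)$, and the left side of (12) is at most $n\varepsilon/r\le16k^2Rn^{-\kappa}=o(1)$.

Otherwise $m\le n$ and $\Lambda\le2/(m\log(1/\delta))$. Since $\log|\mathcal X|=O_\kappa(\log n)$, Lemma 4 shows that $\mathcal A$ is $(b,1/n)$-representable with $b=C_\kappa m\log(1/\delta)\log n$, for some $C_\kappa\ge1$. Then
$$\eta b\le3K\varepsilon b+b/n\le6C_\kappa n^{-\kappa/2}\log n+C_\kappa\gamma^2\log n=o(1).$$
Since $\Lambda\le1/(\gamma\sqrt n)$, we also have
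$$nK\varepsilon^2/r\le8k^2Rn^{-3\kappa/2}=o(1).$$
Lemmas 6 and 7 and the triangle inequality prove (12).

**Classification error:** Let $N$ be the set of points of block $a$ that the final classifier calls negative. Say that it *succeeds* if $U(N\triangle H_\theta)<\varepsilon/2$. Success requires $U(N)\le3\varepsilon/2$ and $U(N\cap H_\theta)\ge\varepsilon/2$.

Under $P^n$, the set $N$ is independent of $\theta$, and $\mathbb E_\theta U(N\cap H_\theta)=\varepsilon U(N)$. Markov's inequality bounds the probability of success by $3\varepsilon\le1/4$. By (12), this probability is at most $1/2$ under $P^n_\theta$, on average over $\theta$.

Each block has marginal mass at least $1/(2r)$, so it contributes expected error at least $\varepsilon/(8r)$. Average over the other holes and the seed, and sum over the blocks. The risk, averaged over uniform targets, is at least $\varepsilon/8\ge n^{-\kappa}\Lambda/16$. Some target has risk at least this large. □

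### A.6. Proof of Theorem 2

We use a consequence of the Vapnik–Chervonenkis relative deviation inequality (Boucheron et al., 2005, Theorem 5.1). For $s\ge2$ samples from $P_+$ with empirical measure $\hat P_s$, the following holds with probability at least $1-1/s$. Every affine halfspace $A\subset\mathbb R^d$ satisfies
$$P_+(A)\le\tfrac32\hat P_s(A)+\Delta_s,\qquad\Delta_s=C_0\,d\log s/s,\tag{13}$$
where $C_0$ is an absolute constant.

**Part (a):** The expectation of (1) is $J(w)=\mathbb E\,\ell_{\rm DH}(Y\langle w,X\rangle)$, which vanishes at $u/\gamma$. On $\|w\|\le1/\gamma$, objective (1) differs from $J$ by at most $\|\bar x-\mathbb E\bar x\|/(2\gamma)$, where $\bar x$ is the sample mean. The per-sample losses lie in an interval of length $2/\gamma$. Every $\delta$-solution therefore satisfies
$$J(w)\le\big(\|\bar x-\mathbb E\bar x\|+2\delta\big)/\gamma.$$
The error is at most $2J(w)$, and $\mathbb E\|\bar x-\mathbb E\bar x\|\le n^{-1/2}$. This proves (a).

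**Part (b):** Put $s=\min\{n,\lfloor m/d\rfloor-2\}$ and $q=\lceil4\sqrt d/\gamma\rceil\le5n$. Let $\Gamma$ be the intersection of $q^{-1}\mathbb Z^d$ with the unit ball. Rounding toward zero gives $[x]\in\Gamma$ with $\|x-[x]\|\le\gamma/4$.

For $z=(z_1,\dots,z_s)\in\Gamma^s$, choose $\Psi(z)$ in the unit ball such that
$$\langle\Psi(z),z_i\rangle\ge3\gamma/4\quad(i\le s),\qquad p\{x:\langle\Psi(z),x\rangle>-\gamma/2\}\le1/2.$$
Set $\Psi(z)=0$ if no such vector exists. For $\hat z=([x_1],\dots,[x_s])$, the true separator shows that one exists. Define
$$W={\rm conv}\{(z,\ \|z\|^2/s,\ \Psi(z)):z\in\Gamma^s\}.$$
It has $sd+1+d\le m$ coordinates, which we write as $(z,t,v)$. For $i\le s$, use the affine loss
$$f_i((z,t,v),x)=\big(2+t-2\langle z_i,[x]\rangle+\|[x]\|^2\big)/6\in[0,1],$$
and let $f_i=0$ for $i>s$. Predict positive when $\langle v,x\rangle>0$.

At the vertex indexed by $z$, the objective is a constant plus $\|z-\hat z\|^2/(6n)$. A $\delta$-solution thus puts weight at most $6nq^2\delta$ on vertices other than $\hat z$. For large $n$,
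$$\|v-\Psi(\hat z)\|\le12nq^2\delta\le300/n\le\gamma/4.$$
Every false negative lies in the halfspace $\{x:\langle\Psi(\hat z),x\rangle<\gamma/2\}$, which contains none of $x_1,\dots,x_s$. On the event (13), the false negatives have mass at most $\Delta_s/2$. The region predicted positive has mass at most $1/2$, so the false positives have no more mass than the false negatives. The risk is at most $\Delta_s+1/s$. Since $s\ge\min\{n,m/(4d)\}$, part (b) follows.

**Part (c):** Let $\alpha$ and $\beta$ be the expected ramp losses of a minimizer on the positive and negative classes. Let $\hat\alpha$ be the empirical version of $\alpha$. Objective (2) equals $\hat\alpha-\alpha/2+\beta/2$. This is non-positive, because the objective vanishes at $u/\gamma$.

Since $\ell_{\rm R}(z)=\frac12\int_{-1}^1\mathbf 1\{z<t\}\,dt$, integrating (13) gives $\hat\alpha\ge\frac23(\alpha-\Delta_n)$. Hence $\alpha/6+\beta/2\le2\Delta_n/3$. With probability at least $1-1/n$, the error is at most $\alpha+\beta\le4\Delta_n$. □

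**Exact minimization:** We finally verify the claim of Section 5 for $\delta=0$. Take $s=n$ in part (b). Fix a bijection $\iota:\Gamma\to\{0,\dots,|\Gamma|-1\}$, and encode $z$ injectively by $c(z)=\sum_i\iota(z_i)|\Gamma|^i$. Use the vertices $(c(z),c(z)^2,\Psi(z))$, with coordinates $(c,t,v)$, and the losses $t/n-2c\,\iota([x])|\Gamma|^i$ under a common rescaling. At the vertices, the objective is an increasing affine function of $(c(z)-c(\hat z))^2$. The unique minimizer therefore has $v=\Psi(\hat z)$, and its risk is $O(d\log n/n)$. □
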